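# A Single Online Agent Can Learn Mean Field Games at a Dimension-Free Leading Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chen and Di showed that one online agent can learn the equilibrium population of a $(1-\kappa)$-contractive mean field game to accuracy $\epsilon$. With $S$ states and $A$ actions, their bound scales as $SA\lambda_{\min}^{-2}\kappa^{-3}\epsilon^{-2}$, where $\lambda_{\min}\le 1/(SA)$ is the least visitation probability. We show that the size of the game need not multiply $\epsilon^{-2}$. For softmax policies we give a model-free method that uses one trajectory of length
$$\widetilde O\big(\kappa^{-2}\epsilon^{-2}+SA\,\kappa^{-3/2}\epsilon^{-1}\big),$$
up to polynomial factors in the mixing time, horizon and inverse temperature. It needs no coverage condition. For entropy-regularized games with $S,A\gtrsim\kappa^{-2}$ and small $\epsilon$, we prove that both terms are necessary, including the exponent $3/2$. Under the original hypotheses, which allow general Lipschitz policy operators, we obtain $\widetilde O(\sigma\kappa^{-2}\epsilon^{-2})$, where $\sigma$ is the mixing time. This bound involves no other parameter and is also tight up to logarithms.

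## 1 Introduction

A mean field game (MFG) [2, 3] replaces the interaction of many identical agents by that of one agent with a population distribution. The equilibrium population $\mu^*$ is a fixed point of $\Gamma=\Gamma_{\rm IP}\circ\Gamma_{\rm BR}$, which computes a best response (BR) and then its induced population (IP).

Zhang, Chen and Di [1] introduced QM iteration (QMI), in which a single agent approximates both operations from its own trajectory. Suppose $\Gamma$ is a $(1-\kappa)$-contraction. Their main theorem gives $\mathbb E\|\hat M-\mu^*\|_2^2\le\epsilon^2$ after
$$\widetilde O\left(\frac{SAR^2L^2\sigma^2}{\lambda_{\min}^2(1-\gamma)^5}\cdot\frac1{\kappa^3\epsilon^2}\right)\tag{1}$$
observations. Here $R$ bounds the rewards, $\gamma$ is the discount factor and $L$ is the Lipschitz constant of the policy operator.

This guarantee has three restrictions: 1) every policy must visit every state-action pair with probability at least $\lambda_{\min}$; 2) in the on-policy variant, $L$ must shrink with $\lambda_{\min}$; 3) each outer iteration learns a whole value table to the final accuracy. The last restriction suggests a question.

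> *Must an agent learn the best response accurately in order to learn the population accurately?*

For softmax policies it need not. A population aggregates the decisions taken at all states, so independent errors in a value table largely cancel. We show that a rough table, followed by a linear correction, estimates $\Gamma M$ from $n$ observations with error of order $n^{-1/2}+SA/n$.

**Contributions.**

- We propose multilevel QMI, an online, model-free method with $\widetilde O(SA)$ memory. For softmax policies, the $\epsilon^{-2}$ term of its sample complexity is bounded independently of $S$, $A$ and $\gamma$, up to logarithms. No coverage is assumed, and the kernel may depend on the population (Theorem 1(a)).
- Under the hypotheses of [1], we replace (1) by $\widetilde O(\sigma\kappa^{-2}\epsilon^{-2})$ (Theorem 1(b)).
- We prove lower bounds for all adaptive algorithms (Theorem 2). They identify the minimax rate $\kappa^{-2}\epsilon^{-2}+SA\kappa^{-3/2}\epsilon^{-1}$ for large entropy-regularized games.

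**Related work.** Contraction-based learning of MFGs goes back to Guo et al. [4]. Zaman et al. [5] obtained $\widetilde O(\epsilon^{-4})$ on one sample path. Yardim et al. [6] obtained $\widetilde O(\epsilon^{-2})$, up to a finite-population error, under excitation and mixing conditions. Their agents cannot choose the population, so their access is weaker than ours. SemiSGD [7] is a single-loop successor of QMI, and Zeng et al. [8] treat a class of non-contractive games. Recent finite-sample results use resets [9] or a generative model [10]. To our knowledge, no earlier guarantee for tabular MFGs has a leading term free of both polynomial dimension factors and coverage constants.

Several of our tools are established. Stagewise optimistic Q-learning comes from [11, 12]. Fast rates from optimism and regularization appear in [13, 14]. Our correction is a one-step estimator built from likelihood ratios [15]. Related linearizations of soft values are used in planning [16] and semiparametric inference [17]. Randomized multilevel Monte Carlo [18] has been used inside fixed-point and gradient iterations [19, 20]. Two-point lower bounds for affine contractions appear in [21], and hidden chains are standard in oracle complexity [22, 23]. The new ingredients are the coverage-free estimate of the whole population (Lemma 3) and the game that forces the exponent $3/2$.

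## 2 Preliminaries

### 2.1 Mean Field Games

The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. We write $z=(s,a)$ and $H=1/(1-\gamma)$. A population $M\in\Delta(\mathcal S)$ determines rewards $r(z,M)\in[0,R]$ and a kernel $P(\cdot\mid z,M)$, both unknown and measurable in $M$.

We use the access model of [1]. At time $t$ the agent chooses an action $a_t$ and a reference population $M$. It observes $r(z_t,M)$ and moves to $s_{t+1}\sim P(\cdot\mid z_t,M)$. There are no resets. We omit $M$ from the notation when it is fixed.

A known policy operator $\Gamma_\pi$ maps tables $Q\in\mathbb R^{S\times A}$ to policies. With $\pi=\Gamma_\pi(Q)$, the *standard backup*, used in [1], is
$$V_Q(s)=\langle\pi(\cdot\mid s),Q(s,\cdot)\rangle.$$
For the softmax operator $\pi(a\mid s)\propto e^{\beta Q(s,a)}$ we also consider the *entropy-regularized backup*
$$V_Q(s)=\beta^{-1}\log\textstyle\sum_ae^{\beta Q(s,a)}.$$

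### 2.2 Fixed-Point Iteration

**Definition 1 (Equilibrium).** The BR to $M$ is the solution $Q_M$ of $Q=r+\gamma PV_Q$. The population $\Gamma M$ is the stationary distribution of the policy $\Gamma_\pi(Q_M)$ under the kernel at $M$. An equilibrium population satisfies $\Gamma\mu^*=\mu^*$.

The BR exists and is unique under the assumptions below (Appendices A and C). The agent knows $\kappa$, $\sigma$ and $R$.

**Assumption 1 (Contraction).** For some $\kappa\in(0,1]$ and all $M,M'$, we have $\|\Gamma M-\Gamma M'\|_2\le(1-\kappa)\|M-M'\|_2$.

**Assumption 2 (Mixing).** There is $\sigma\ge1$ such that, for every $M$ and every policy $\pi$ in the range of $\Gamma_\pi$, the state chain $P_\pi$ has a stationary distribution $\mu_\pi$ with
$$\max_s\|P_\pi^t(s,\cdot)-\mu_\pi\|_1\le6e^{-t/\sigma}\qquad(t\ge0).$$

In [1] the right side is $m\rho^t$ with $m\ge1$, and $\sigma=\sum_{t\ge0}\min\{1,m\rho^t\}$. That $\sigma$ is at least $1/(1-\rho)$ and at least $\lceil\log_\rho m^{-1}\rceil$. Hence $m\rho^t\le e^{1-t/\sigma}$ for $t\ge\sigma$, and Assumption 2 holds with the same $\sigma$.

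We need only one of the next two assumptions.

**Assumption 3 (Softmax operator).** $\Gamma_\pi$ is the softmax operator, and either (i) the backup is entropy-regularized and $\beta>0$ is arbitrary, or (ii) the backup is standard and $\beta RH^2\le1/4$.

**Assumption 4 (Lipschitz operator with coverage [1]).** The backup is standard, and
$$\max_s\|\Gamma_\pi(Q)[\cdot\mid s]-\Gamma_\pi(Q')[\cdot\mid s]\|_1\le L\|Q-Q'\|_2.$$
All chains in Assumption 2 satisfy $\mu_\pi(s)\pi(a\mid s)\ge\lambda_{\min}>0$, and $L\le\lambda_{\min}/(2R\sigma H^2)$.

Assumptions 1, 2 and 4 cover both variants of the theorem in [1]. Indeed, its off-policy variant imposes coverage on greedy policies. This forces $A=1$, and then Assumption 4 holds with $L=0$.

Put $\Lambda=1+\beta R+\log A$ and fix $\epsilon\in(0,1)$. Let $\Theta=2SA\Lambda H\sigma/(\kappa\epsilon)$ under Assumption 3, and $\Theta=2/(\kappa\epsilon)$ under Assumption 4. The notation $O$ hides absolute constants, and $\widetilde O$ also hides powers of $\log\Theta$.

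## 3 Online Stochastic Updates

For a sufficiently large absolute constant $c_0$, set
$$\zeta=\Theta^{-c_0},\qquad\tau=1+\lceil\sigma\log(6/\zeta)\rceil.$$
A *burn-in* runs a fixed policy for $\tau$ steps and discards the observations. A *block* is a burn-in followed by a recorded path $(z_0,\dots,z_{\tau-1},s_\tau)$ under the same policy.

In the rest of this section, Assumption 3 holds and $M$ and a sample size $n$ are fixed. Multiplying rewards and values by $\beta$, we take $\beta=1$. Set $U=H(R+\log A)$ in case (i) and $U=HR$ in case (ii). Then $U\le\Lambda H$.

**Q-value function update.** Let $T=n\tau$, $\iota=\log(4SAT)$ and $B=\lceil4H\rceil$. Split the successive visits to each pair $z$ into stages of lengths
$$e_1=B,\qquad e_{i+1}=e_i+\lfloor e_i/B\rfloor.$$
After a burn-in with the uniform policy, start from $Q_0\equiv U$. At time $t$, act according to $\pi_t=\Gamma_\pi(Q_t)$. When a stage of length $e$ ends for $z$, update
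$$Q(z)\leftarrow\min\Big\{U,\ \frac1e\sum_{t\text{ in the stage}}\big(r(z)+\gamma V_{Q_t}(s_{t+1})\big)+U\sqrt{\iota/e}\Big\}.\tag{2}$$
Stop at an independent uniform time $t\in\{0,\dots,T-1\}$ and return $Q=Q_t$.

**Population estimate.** Freeze $Q$ and $\pi=\Gamma_\pi(Q)$. Define
$$\nu(s,a)=\mu_\pi(s)\pi(a\mid s),\qquad\mathsf Cf(s,a)=f(s,a)-\langle\pi(\cdot\mid s),f(s,\cdot)\rangle.$$
Let $w\equiv1$ in case (i) and $w=1+\mathsf CQ$ in case (ii). Collect $n$ blocks under $\pi$, and for each compute
$$G=\sum_{t<\tau}\Big(\prod_{u=1}^t\gamma w(z_u)\Big)\big(r(z_t)+\gamma V_Q(s_{t+1})-Q(z_t)\big).\tag{3}$$
Let $\hat g(z)$ be the average of $G$ over the blocks with $z_0=z$, or zero if there are none. This table estimates $Q_M-Q$ up to an additive constant.

Now collect $n$ new blocks under $\pi$ and form
$$\hat\mu=\frac1n\sum_{\text{blocks}}\Big(1+\sum_{t<\tau}\mathsf C\hat g(z_t)\Big)\delta_{s_\tau},\tag{4}$$
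where $\delta_s$ is the indicator vector of $s$. The weight in (4) is the linearized likelihood ratio between the BR policy and $\pi$. It is linear in $\hat g$, so errors at different pairs can cancel.

## 4 Proposed Methods

### 4.1 Inner Estimators

We define a random estimate $\hat\Gamma(n)M\in\Delta(\mathcal S)$ of $\Gamma M$.

*Under Assumption 3*, run Section 3 independently $\lceil8\log(1/\zeta)\rceil$ times and project each output onto the simplex. Return the output that is the center of the smallest ball containing more than half of the outputs. This is the median device of [22].

*Under Assumption 4*, start from $Q=0$ and repeat the following $\lceil\log_2n\rceil$ times. Under $\Gamma_\pi(Q)$, collect $\lfloor n/(3H)\rfloor$ rollouts of length $\lceil H\rceil\tau$, each after a burn-in. Replace $Q(z)$ by the average discounted return of the rollouts that start at $z$, or by zero if there are none. After the last repetition, perform $n$ burn-ins under $\Gamma_\pi(Q)$ and return the empirical distribution of their final states.

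For $2\le n\le1/\zeta$, both estimators use $O(n\sigma\log^2\Theta)$ observations.

### 4.2 Multilevel QM Iteration

An iteration with contraction gap $\kappa$ tolerates noise of size $\sqrt\kappa\,\epsilon$, but only bias of size $\kappa\epsilon$. We therefore run most estimates at the coarser accuracy and remove their bias with occasional longer runs.

**Algorithm 1 (Multilevel QMI).** The inputs are $M_0\in\Delta(\mathcal S)$ and integers $K,J,n_0$.

1. Draw independent $B_{k,j}\sim\mathrm{Bernoulli}(2^{-j})$ for $0\le k<K$ and $1\le j\le J$. If $\sum_kB_{k,j}>2^{1-j}K$ for some $j$, return $M_0$.
2. For $k=0,\dots,K-1$, compute
$$Y_k=\hat\Gamma(n_0)M_k+\sum_{j:\,B_{k,j}=1}2^j\Big(\hat\Gamma(2^jn_0)M_k-\hat\Gamma(2^{j-1}n_0)M_k\Big),$$
using a fresh stretch of the trajectory for each estimate. Let $M_{k+1}$ be the Euclidean projection of $Y_k$ onto the simplex.
3. Return $M_K$.

The agent stores only $\widetilde O(SA)$ numbers and never estimates the kernel.

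## 5 Sample Complexity Analysis

Lemmas 1–4 concern the *idealized process*, in which each burn-in ends with a fresh draw from the stationary distribution of its policy. In this process the law of $\hat\Gamma(n)M$, given the past, depends only on $n$ and $M$. The proof of Theorem 1 removes the idealization by coupling.

In all four lemmas, Assumption 2 holds and $2\le n\le1/\zeta$. We write $\|\cdot\|_{p,\nu}$ for the $L^p(\nu)$ norm and put $h=\min\{\tau,2H\}$.

**Lemma 1 (Optimistic Q-learning).** Under Assumption 3 with $\beta=1$, the output of (2) satisfies $Q\ge Q_M$ with probability at least $1-1/n$, and
$$\mathbb E\|Q-Q_M\|_{2,\nu}^2=\widetilde O\left(\frac{U^2SAH(H^2+\tau)}{n\tau}\right).$$

The error is weighted by the output policy's own distribution, which is why no coverage is needed. The next lemma shows that this error enters the population estimate only through its square.

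**Lemma 2 (Linear correction).** Under Assumption 3 with $\beta=1$, for every fixed $Q$ with $Q_M\le Q\le U$,
$$\mathbb E\|\hat\mu-\Gamma M\|_2=O\left(\frac{\Lambda\tau h^{3/2}}{\sqrt n}+\tau h\Big(\|Q-Q_M\|_{2,\nu}^2+\frac{USA}n\Big)\right).$$

**Lemma 3 (Softmax operators).** Under Assumption 3,
$$\big(\mathbb E\|\hat\Gamma(n)M-\Gamma M\|_2^2\big)^{1/2}=\widetilde O\left(\frac{\Lambda\sigma h^{3/2}}{\sqrt n}+\frac{\Lambda^2\sigma H^5SA}n\right).$$

**Lemma 4 (Lipschitz operators).** Under Assumption 4,
$$\big(\mathbb E\|\hat\Gamma(n)M-\Gamma M\|_2^2\big)^{1/2}\le26/\sqrt n.$$

These lemmas give the main result.

**Theorem 1 (Sample complexity of multilevel QMI).** Let Assumptions 1 and 2 hold. With the parameters of Appendix D and any initial state, Algorithm 1 returns $\hat M$ with $\mathbb E\|\hat M-\mu^*\|_2^2\le\epsilon^2$. It always uses at most $N$ observations, where:

(a) under Assumption 3,
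$$N=\widetilde O\left(\frac{\Lambda^2\sigma^3\min\{\sigma,H\}^3}{\kappa^2\epsilon^2}+\frac{\Lambda^2\sigma^2H^5\,SA}{\kappa^{3/2}\,\epsilon}\right);$$

(b) under Assumption 4,
$$N=O\left(\frac{\sigma}{\kappa^2\epsilon^2}\log^5\frac2{\kappa\epsilon}\right).$$

For comparison, (1) equals $\widetilde O(SAH\kappa^{-3}\epsilon^{-2})$ at the largest admissible $L$. Its derivation absorbs mixing constants and assumes that the prefactor is bounded below. The factor $\sigma$ in (b) cannot be removed, as we show next.

**Theorem 2 (Lower bounds).** There are absolute constants $c,C>0$ with the following property. Fix $S,A,R,\gamma,\beta,\kappa,\sigma$ and a case of Assumption 3. Suppose an adaptive randomized algorithm uses at most $N$ observations and achieves $\mathbb E\|\hat M-\mu^*\|_2^2\le\epsilon^2$ on every game that satisfies Assumptions 1–3 and has a population-independent kernel.

(a) If $S,A,\sigma\ge2$ and $\epsilon\le c\min\{1,\beta R\}$, then
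$$N\ge\frac{c\,\sigma}{\kappa^2\epsilon^2}.$$
The same bound holds for a pair of games satisfying Assumptions 1, 2 and 4, provided $\epsilon\le c/(SA\sigma H^2)$.

(b) In the entropy-regularized case, suppose $S,A\ge C\kappa^{-2}$, $\min\{H,\sigma,\beta R\}\ge C\log(SA)$ and $\epsilon\le c\kappa^2/\log S$. Then, even if the kernel is known,
$$N\ge\frac{c\,SA}{\kappa^{3/2}\,\epsilon\,\log^5S}.$$

The game in (b) hides about $1/\kappa$ rewarded pairs, which must be found essentially in order. The agent enters the region that contains them at a rate of only about $\sqrt\kappa\,\epsilon$. Each discovery therefore costs about $SA/(\sqrt\kappa\,\epsilon)$ observations.

**Corollary 1 (Minimax rate).** In the setting of Theorem 2(b), let $H,\sigma,\beta R$ be bounded by a fixed power of $\log(SA)$. Up to logarithmic factors, the minimax sample complexity is
$$\frac1{\kappa^2\epsilon^2}+\frac{SA}{\kappa^{3/2}\epsilon},$$
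whether or not the kernel may depend on the population.

## 6 Conclusion

For softmax policies, polynomial dependence on the size of the game is confined to the $1/\epsilon$ term of the sample complexity, and no coverage condition is required. As in [1], the guarantee concerns the equilibrium population. We have not optimized the powers of $\sigma$, $H$ and $\Lambda$ in Theorem 1(a). We also leave open the optimal second term in case (ii) of Assumption 3, and its dependence on $\kappa$ when $\min\{S,A\}\ll\kappa^{-2}$.

# Appendix

Auxiliary symbols are local to the subsection in which they are introduced.

## A Preliminary Lemmas

Under Assumption 3 we take $\beta=1$ and write $V_Q(s)=v(Q(s,\cdot))$. We also write $V^*=V_{Q_M}$ and $\pi^*=\Gamma_\pi(Q_M)$.

**Lemma 5 (Backups).** Let Assumption 3 hold. Take $q,q'\in[0,U]^A$ with $x=q-q'\ge0$, and let $p,p'$ be their softmax distributions. Then:

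1. $\nabla v(q)=pw$ (entrywise) is a positive probability vector, and $\gamma w\le\sqrt\gamma$;
2. $0\le\gamma(v(q)-v(q'))\le\sqrt\gamma\,\langle p,x\rangle$;
3. $|v(q)-v(q')-\langle pw,x\rangle|\le2\langle p,x^2\rangle$;
4. $\mathrm{KL}(p\|p')\le\frac12\langle p,x^2\rangle$.

*Proof.* We have $\mathrm{KL}(p\|p')=\log\langle p,e^{-x}\rangle+\langle p,x\rangle$. The inequalities $\log y\le y-1$ and $e^{-x}\le1-x+x^2/2$ give item 4.

In case (i), $\nabla v=p$. Item 2 follows from monotonicity and convexity, and the left side of item 3 equals $\mathrm{KL}(p\|p')$.

In case (ii), $U\le(1-\gamma)/4$, so $\gamma e^{2U}\le\sqrt\gamma$. Differentiation gives $\partial_av=p_a(1+q_a-\langle p,q\rangle)$, which proves item 1. On the segment from $q'$ to $q$, the softmax distribution is at most $e^Up$. The gradient there is at most $e^{2U}p$, which proves item 2. At a point $\bar q$ of the segment, the second derivative in direction $x$ is
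$$2\operatorname{Var}(x)+\mathbb E\big[(\bar q-\mathbb E\bar q)(x-\mathbb Ex)^2\big],$$
with moments taken under the softmax of $\bar q$. Its absolute value is at most $(2+U)e^U\langle p,x^2\rangle\le3\langle p,x^2\rangle$. Taylor's formula gives item 3. ∎

By item 1, $Q\mapsto r+\gamma PV_Q$ is a monotone sup-norm $\gamma$-contraction of $[0,U]^{S\times A}$. Every solution of the Bellman equation lies in this cube, because it is the action-value function of its own policy, with the entropy bonus in case (i). So $Q_M$ exists and is unique. Also, $v$ maps $[0,U]^A$ into an interval of length $U$.

**Lemma 6 (Consequences of mixing).** For policies covered by Assumption 2,
$$\|\mu_{\pi'}-\mu_\pi\|_1\le7\sigma\max_s\|\pi'(\cdot\mid s)-\pi(\cdot\mid s)\|_1.$$
If Assumption 3 also holds, then $\max V^*-\min V^*\le7\Lambda h$.

*Proof.* A row vector $u$ with zero sum satisfies $\|uP_\pi^t\|_1\le\min\{1,6e^{-t/\sigma}\}\|u\|_1$. These bounds sum to at most $7\sigma\|u\|_1$. The first claim follows from
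$$\mu_{\pi'}-\mu_\pi=\sum_{t\ge0}\mu_{\pi'}(P_{\pi'}-P_\pi)P_\pi^t.$$
Next, $V^*=\sum_t\gamma^tP_{\pi^*}^tc$, where $c\in[0,\Lambda]^S$ is the mean reward, plus the entropy in case (i). Taking $u=\delta_s-\delta_{s'}$ gives $V^*(s)-V^*(s')\le\Lambda\min\{H,7\sigma\}\le7\Lambda h$. ∎

We also use the elementary bound
$$\mathbb E\frac1{X+1}\le\frac1{(n+1)p}\qquad\text{for }X\sim\mathrm{Binomial}(n,p).\tag{5}$$
It implies $\Pr(X=0)\le1/(np)$ and $\mathbb E[\mathbf 1_{X>0}/X]\le2/(np)$.

## B Analysis for Softmax Operators

### B.1 Proof of Lemma 1

For the analysis, continue (2) for $T'=T+\tau\le2T$ steps. Since
$$(1+\tfrac1{2B})e_i\le e_{i+1}\le(1+\tfrac1B)e_i,$$
each pair begins at most $I=O(H\iota)$ stages. Put $\Delta_t=Q_t-Q_M$ and $W_t=\gamma(V_{Q_t}-V^*)$. Both are bounded by $U$ in absolute value.

*Optimism.* Generate the successors of the visits to each pair from an i.i.d. list. Consider the event that, in every completed stage of length $e$ for any pair $z$, the average of $V^*(s_{t+1})$ is within $U\sqrt{\iota/e}$ of $PV^*(z)$. By Hoeffding's inequality it fails with probability at most $2SAT'e^{-2\iota}\le1/(4T)$.

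On this event, induction and monotonicity give $\Delta_t\ge0$ for all $t$. Moreover, if visit $t$ belongs to stage $i+1$ of its pair, then
$$\Delta_t(z_t)\le\frac1{e_i}\sum_{u\text{ in stage }i}W_u(s_{u+1})+2U\sqrt{\iota/e_i}.$$

*Cumulative squared error.* Square this inequality, using $(x+y)^2\le(1+1/B)x^2+(1+B)y^2$ and Jensen's inequality, and sum over visits. The first stages contribute at most $BSAU^2$. We obtain
$$\sum_{t<T'}\Delta_t(z_t)^2\le(1+1/B)^2\sum_{t<T'}W_t(s_{t+1})^2+O(U^2SAH^2\iota^2).$$
The table changes at most $SAI$ times. Replacing $W_t(s_{t+1})$ by $W_t(s_t)$ in the sum therefore costs at most $U^2(SAI+1)$.

Lemma 5(2) gives $W_t(s)^2\le\gamma\langle\pi_t(\cdot\mid s),\Delta_t(s,\cdot)^2\rangle$. Also $\gamma(1+1/B)^2\le e^{-1/(2H)}\le1-1/(3H)$. Hence, on the same event,
$$\sum_{t<T'}\Delta_t(z_t)^2\le\Big(1-\frac1{3H}\Big)\sum_{t<T'}\langle\pi_t(\cdot\mid s_t),\Delta_t(s_t,\cdot)^2\rangle+O(U^2SAH^2\iota^2).$$
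The two sums have the same unconditional expectation, and the failure event contributes at most $U^2$. Taking expectations and rearranging gives
$$\mathbb E\sum_{t<T'}\Delta_t(z_t)^2=O(U^2SAH^3\iota^2).\tag{6}$$

*Passing to stationary distributions.* As in the backtracking argument of [24], couple the trajectory from time $t$ with one that keeps the policy $\pi_t$. After $\tau$ steps, the state-action law of the latter is within $\zeta$ of its stationary law $\nu_t$. If no stage ends at times $t,\dots,t+\tau-1$, then the two trajectories agree through $z_{t+\tau}$, and $Q_{t+\tau}=Q_t$. Thus
$$\mathbb E\|\Delta_t\|_{2,\nu_t}^2\le\mathbb E\Delta_{t+\tau}(z_{t+\tau})^2+U^2\zeta+U^2\Pr(\text{a stage ends in this window}).$$
The last probabilities sum to at most $\tau SAI$. Average over $t<T$ and apply (6) and $\zeta\le1/n$. ∎

### B.2 Proof of Lemma 2

Write $\Delta=Q-Q_M\ge0$, $\mathcal E=\|\Delta\|_{2,\nu}^2$ and $W=\gamma(V_Q-V^*)$. Path expectations refer to a stationary block under $\pi$. Pairs with $\nu(z)=0$ play no role. Define
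$$\mathcal Lf=\mathbb E\Big[\delta_{s_\tau}\sum_{t<\tau}\mathsf Cf(z_t)\Big].$$
Let $\Psi(z)=\sum_{k=1}^\tau\Pr(s_k=\cdot\mid z_0=z)$. The operator $\mathsf C$ is an orthogonal projection in $L^2(\nu)$, so
$$\mathcal Lf=\sum_z\nu(z)f(z)\,\mathsf C\Psi(z),\qquad\|\mathsf C\Psi(z)\|_1\le2\tau.\tag{7}$$
In particular $\|\mathcal Lf\|_1\le2\tau\|f\|_{1,\nu}$. Also, $\mathcal L$ annihilates constants.

Let $g(z)=\mathbb E[G\mid z_0=z]$, and let $n_z$ count the blocks of the first batch that start at $z$. Write $\hat g=g-g^0+\xi$, where $g^0(z)=g(z)\mathbf 1_{n_z=0}$. Then
$$\begin{aligned}
\hat\mu-\Gamma M={}&(\mu_\pi-\mathcal L\Delta-\Gamma M)&&\text{(linearization)}\\
&+\mathcal L(g+\Delta)&&\text{(evaluation)}\\
&-\mathcal Lg^0&&\text{(missing pairs)}\\
&+\mathcal L\xi+(\hat\mu-\mu_\pi-\mathcal L\hat g).&&\text{(noise)}
\end{aligned}$$
We bound the four lines in turn.

*Linearization.* Let $k(s)=\mathrm{KL}(\pi(\cdot\mid s)\|\pi^*(\cdot\mid s))$. Then $\log(\pi^*/\pi)=-\mathsf C\Delta-k$. Put $X=\sum_{t<\tau}\log(\pi^*/\pi)(z_t)$. A change of measure gives
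$$\mathbb E[\delta_{s_\tau}e^X]=\mu_\pi P_{\pi^*}^\tau,$$
which is within $\zeta$ of $\Gamma M$ in $\ell_1$. Since $e^X-1-X\ge0$ and $\mathbb Ee^X=1$,
$$\big\|\mathbb E[\delta_{s_\tau}(e^X-1-X)]\big\|_1=-\mathbb EX=\tau\langle\mu_\pi,k\rangle.$$
The vector $\mathbb E[\delta_{s_\tau}(1+X)]$ differs from $\mu_\pi-\mathcal L\Delta$ by the same amount. By Lemma 5(4), the linearization term has $\ell_1$ norm at most $\zeta+\tau\mathcal E$.

*Evaluation.* By Lemma 5(1), $\tilde\pi=\pi w$ is a strictly positive policy. It is therefore a softmax policy, and Assumption 2 applies to it. Let $\tilde P$ be its transition operator on functions of $z$. Since $\gamma\tilde\pi\le\sqrt\gamma\,\pi$ and $\nu$ is stationary for $\pi$, the operator $\gamma\tilde P$ has norm at most $\sqrt\gamma$ on $L^1(\nu)$.

By Lemma 5(3),
$$r+\gamma PV_Q-Q=PW-\Delta=(\gamma\tilde P-\mathrm{Id})\Delta+\varrho,\qquad\|\varrho\|_{1,\nu}\le2\mathcal E.$$
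Taking conditional expectations in (3) and telescoping gives
$$g+\Delta=(\gamma\tilde P)^\tau\Delta+\sum_{t<\tau}(\gamma\tilde P)^t\varrho.$$
By mixing over $\tau-1$ steps, the first term is uniformly within $U\zeta$ of a constant. Since $\sum_{t<\tau}\gamma^{t/2}\le h$, we get
$$\|\mathcal L(g+\Delta)\|_1\le2\tau U\zeta+4\tau h\mathcal E.$$

*Missing pairs.* Each temporal difference in (3) has absolute value at most $U$, so $|g|\le hU$. By (5) and (7),
$$\mathbb E\|\mathcal Lg^0\|_1\le2\tau hU\sum_z\nu(z)\Pr(n_z=0)\le2\tau hUSA/n.$$

*Noise.* The temporal difference at time $t$ equals
$$\gamma\big(V^*(s_{t+1})-PV^*(z_t)\big)+W(s_{t+1})-\Delta(z_t).$$
Its weight in (3) is determined by $z_0,\dots,z_t$ and is at most $\gamma^{t/2}$. The first summands are martingale differences, bounded by $7\Lambda h$ by Lemma 6. Each of the other two has second moment at most $\mathcal E$, by stationarity and Lemma 5(2). Therefore
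$$(\mathbb EG^2)^{1/2}\le7\Lambda h^{3/2}+2h\sqrt{\mathcal E}.\tag{8}$$

Given the starting pairs of the first batch, the variables $\xi(z)$ are independent and centered. The variance of $\xi(z)$ is at most $\mathbf 1_{n_z>0}\mathbb E[G^2\mid z_0=z]/n_z$. Hence (5) and (7) give
$$\mathbb E\|\mathcal L\xi\|_2^2\le4\tau^2\sum_z\nu(z)^2\,\frac{2\,\mathbb E[G^2\mid z_0=z]}{n\nu(z)}=\frac{8\tau^2\,\mathbb EG^2}n.$$
This cancellation removes the dimension from the leading term.

Given $\hat g$, the estimate (4) is an average of $n$ independent vectors with mean $\mu_\pi+\mathcal L\hat g$. The terms $\mathsf C\hat g(z_t)$ are martingale differences. Jensen's inequality gives $\mathbb E\|\hat g\|_{2,\nu}^2\le\mathbb EG^2$. Thus
$$\mathbb E\|\hat\mu-\mu_\pi-\mathcal L\hat g\|_2^2\le(1+\tau\,\mathbb EG^2)/n.$$

Add the four bounds, and use (8), $2\sqrt{\mathcal E/n}\le\mathcal E+1/n$ and $\zeta\le1/n$. ∎

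### B.3 Proof of Lemma 3

Projection onto the simplex does not increase the error and bounds it by $\sqrt2$. So the event $Q\not\ge Q_M$ contributes at most $\sqrt2/n$ to the mean error of one projected output. On its complement, apply Lemmas 2 and 1. Since $U\le\Lambda H$ and $h(H^2+\tau)\le3\tau H^2$, the mean error is at most some
$$\rho_n=\widetilde O\big(\Lambda\sigma h^{3/2}n^{-1/2}+\Lambda^2\sigma H^5SA/n\big).$$

Each independent output lies within $4\rho_n$ of $\Gamma M$ with probability at least $3/4$. By Hoeffding's inequality, more than half do so, except with probability $\zeta$. In that case the selected ball has radius at most $8\rho_n$ and contains one of these outputs. Its center is then within $12\rho_n$ of $\Gamma M$. The mean squared error is at most $144\rho_n^2+2\zeta$. ∎

## C Analysis for Lipschitz Operators

*Proof of Lemma 4.* Let $F(Q)$ be the action-value function of $\Gamma_\pi(Q)$. Subtracting two policy evaluation equations gives $\|F(Q)-F(Q')\|_\infty\le RH^2L\|Q-Q'\|_2$. Since $\lambda_{\min}\le1/(SA)$,
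$$\|F(Q)-F(Q')\|_2\le\sqrt{SA}\,RH^2L\|Q-Q'\|_2\le\tfrac12\|Q-Q'\|_2.$$
The fixed points of $F$ are exactly the solutions of the Bellman equation, so $Q_M$ exists and is unique.

Each repetition uses $n'$ rollouts, where $n'+1\ge n/(3H)$. Truncating a return changes it by at most $RH\zeta$. If $n_z$ rollouts start at $z$, the new entry has conditional mean squared error at most $R^2H^2(2/(n_z+1)+\zeta^2)$ as an estimate of $F(Q)(z)$. This includes the case $n_z=0$. By (5), the whole table has mean squared $\ell_2$ error at most $7u^2$, where
$$u^2=\frac{SAR^2H^3}{\lambda_{\min}n}.$$

By Minkowski's inequality and contraction, the final table satisfies
$$(\mathbb E\|Q-Q_M\|_2^2)^{1/2}\le\sqrt{SA}\,RH/n+2\sqrt7\,u\le7u.$$
By Lemma 6, the root mean squared distance from its stationary distribution to $\Gamma M$ is at most
$$49\sigma Lu\le\tfrac{49}2\sqrt{\lambda_{\min}SA/(Hn)}\le25/\sqrt n.$$
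The final empirical distribution adds at most $1/\sqrt n$. ∎

## D Proof of Theorem 1

Set
$$J=\lceil\log_2(2/\kappa)\rceil,\qquad K=\lceil3\cdot2^J\log(16J/\epsilon^2)\rceil,\qquad\eta^2=\frac{\kappa\epsilon^2}{32J}.$$
Choose the least $n_0\ge2$ for which the bound of Lemma 3 or Lemma 4 is at most $\eta$. In the two cases, respectively,
$$n_0=\widetilde O\left(\frac{\Lambda^2\sigma^2h^3}{\kappa\epsilon^2}+\frac{\Lambda^2\sigma H^5SA}{\sqrt\kappa\,\epsilon}\right),\qquad n_0=O\left(\frac J{\kappa\epsilon^2}\right).$$

*Cost.* By step 1, the sample sizes of all inner calls sum to at most $(1+3J)Kn_0$. The number of observations is therefore $O(JKn_0\sigma\log^2\Theta)$, which gives both stated bounds.

The number of burn-ins and $2^Jn_0$ are at most $\mathrm{poly}(c_0)\Theta^{c_1}$, where $c_1$ is absolute and independent of $c_0$. For $c_0$ large, we thus have $2^Jn_0\le1/\zeta$, and there are at most $\epsilon^2/(16\zeta)$ burn-ins.

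*Error.* First consider the idealized process without the early return in step 1. A call with size $2^jn_0$ has mean squared error at most $2^{-j}\eta^2$. Given $M_k$, the means in $Y_k$ telescope to $\bar Y_k=\mathbb E[\hat\Gamma(2^Jn_0)M_k\mid M_k]$. Hence
$$\|\bar Y_k-\Gamma M_k\|_2^2\le2^{-J}\eta^2\le\kappa\eta^2.$$
The levels are conditionally independent, so
$$\mathbb E\big[\|Y_k-\bar Y_k\|_2^2\mid M_k\big]\le\eta^2+\sum_{j=1}^J2^j\cdot2(2^{-j}+2^{1-j})\eta^2=(1+6J)\eta^2.$$
Use nonexpansiveness of the projection, Assumption 1, and the inequality $((1-\kappa)x+y)^2\le(1-\kappa)x^2+y^2/\kappa$. This gives
$$\mathbb E\|M_{k+1}-\mu^*\|_2^2\le(1-\kappa)\mathbb E\|M_k-\mu^*\|_2^2+8J\eta^2.$$
Consequently,
$$\mathbb E\|M_K-\mu^*\|_2^2\le2e^{-\kappa K}+\epsilon^2/4\le\epsilon^2/2.$$

By the Chernoff bound, the early return has probability at most $Je^{-K2^{-J}/3}\le\epsilon^2/16$. Each real burn-in can be coupled with an ideal one with failure probability at most $\zeta$, so some coupling fails with probability at most $\epsilon^2/16$. Squared errors are at most $2$. These two events therefore add at most $\epsilon^2/4$. ∎

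## E Proof of Theorem 2

### E.1 Part (a)

Let $\chi:\mathcal A\to\{-1,0,1\}$ take each nonzero value $\lfloor A/2\rfloor$ times. Let $x(M)$ be $(M(1)-M(2))/2$, clipped to $[-2\epsilon,2\epsilon]$. Set
$$r(s,a,M)=R/2+u(M)\chi(a),$$
where $u(M)\in[-R/2,R/2]$ makes the mean of $\chi$ under the softmax of the rewards equal to $16(1-\kappa)x(M)$. Such a value exists if $32\epsilon\le\frac23\tanh(\beta R/2)$.

With $p_0=\frac14(\delta_1+\delta_2)+\frac1{2S}\mathbf 1$, define two kernels
$$P_\pm(\cdot\mid s,a)=\Big(1-\frac2\sigma\Big)\delta_s+\frac2\sigma\Big[p_0+\Big(\frac{\chi(a)}{16}\pm2\kappa\epsilon\Big)(\delta_1-\delta_2)\Big].$$
The bracket dominates $\frac18(\delta_1+\delta_2)+\frac1{2S}\mathbf 1$, which has mass $3/4$. This gives Assumption 2 for all policies. It also shows that every stationary state probability is at least $1/(2S)$.

The rewards do not depend on the state, so $Q_M$ equals $r$ plus a constant. Therefore
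$$\Gamma_\pm M=p_0+\big((1-\kappa)x(M)\pm2\kappa\epsilon\big)(\delta_1-\delta_2).$$
Both maps satisfy Assumption 1. Their fixed points $p_0\pm2\epsilon(\delta_1-\delta_2)$ are $4\sqrt2\,\epsilon$ apart.

By Markov's inequality, the algorithm identifies the sign with error probability at most $1/8$. By Pinsker's inequality, the KL divergence between the two laws of its history is at least $9/8$. On the other hand, the reward function is the same in both games. By convexity and the $\chi^2$ bound, one transition contributes divergence at most
$$\frac2\sigma\cdot2\cdot\frac{(4\kappa\epsilon)^2}{1/8}=\frac{512\kappa^2\epsilon^2}\sigma.$$
The chain rule gives $N\ge\sigma/(512\kappa^2\epsilon^2)$.

For Assumption 4, take $\beta R=1/(12SA\sigma H^2)$ and let the policy operator clip $Q$ to $[0,RH]$ before applying softmax. The BR is unchanged, and Assumption 4 holds with $L=\beta$ and $\lambda_{\min}=1/(6SA)$. ∎

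### E.2 Part (b)

Rescale so that $\beta=1$. We may give each state any number of *moves* between $1$ and $A$. To do so, assign $A_i\ge1$ actions to move $i$ and add $\log(A/A_i)$ to their rewards. This shifts all values by the same constant and preserves the optimal move probabilities.

**Step 1: The kernel.** Let $b=\lceil5\kappa^{-2}\rceil$. Let $D\ge0$ be the largest integer with $2+2b(2^{D+1}+2)\le S$. Then $b2^D\ge S/14$. Put
$$\ell=D+3,\qquad B_D=(D+1)(4D+1)^2,\qquad\alpha=\frac1{2+2B_D}.$$
For a parameter $\theta\in(0,1/2]$, the states and moves are as follows.

- The agent starts at a *hub*, which it leaves with probability $1/\ell$. On leaving, it goes to a *gate* with probability $\theta$. Otherwise it goes to one of the states $p_1,\dots,p_{2b}$, chosen uniformly.
- State $p_i$ has two moves, leading to $u_i^+$ and $u_i^-$.
- The gate has $2b$ moves, leading to the roots of $2b$ binary trees of depth $D$. An internal node has one move to each child. A leaf of tree $i$ has $A$ moves, all leading to $u_i^+$.
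- The states $u_i^\pm$ and all unused states lead to the hub.

From any state and under any policy, the agent is at the hub after $\ell$ steps with probability at least $(1-1/\ell)^\ell\ge1/4$. So Assumption 2 holds whenever $\sigma\ge4\ell$. For $C$ large, our hypotheses ensure this, as well as $A\ge2b$ and $\gamma^{D+1}\ge1/2$.

Let $\bar\mu=1/(\ell+2+\theta(D+1))\ge1/(2\ell)$ be the reciprocal of the mean cycle length. For every policy, the hub, the gate and each $p_i$ have stationary masses $\ell\bar\mu$, $\theta\bar\mu$ and $\bar w=(1-\theta)\bar\mu/(2b)$. Put $f_0=\theta\bar\mu/(4b)$ and
$$x_i(M)=M(u_i^+)-M(u_i^-)-f_0.$$
Then $\|x(M)-x(M')\|_2^2\le2\|M-M'\|_2^2$. All move rewards are zero unless specified below.

**Step 2: One rewarded pair in a tree.** Suppose one leaf-action pair of a tree has reward $\rho\ge0$. Let $V_k(\rho)$ be the value of its ancestor at depth $k$, omitting the continuation value common to all trees. Define
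$$\phi(\rho)=\exp\big(\gamma V_0(\rho)-\gamma V_0(0)\big).$$
The optimal policy at the gate chooses each tree with probability proportional to its $\phi$.

The function $\phi$ increases strictly from $1$ to infinity. We have $V_0(\rho)\ge\gamma^D\rho$ and $V_0(0)\le\log(2^DA)$. Every value in $[1,1+2b]$ is therefore attained at some $\rho\le2\log(SA)$.

Let $\lambda_l(\rho)$ be the law of the node at depth $l$ under the optimal policy, given entry into the tree. Let $\pi_k$ be the probability of moving from the depth-$k$ ancestor toward the rewarded pair. Differentiation in $\rho$ gives
$$V_k'=\gamma\pi_kV_{k+1}',\qquad0\le\pi_k'=\gamma\pi_k(1-\pi_k)V_{k+1}'\le V_k'.$$
It follows that
$$\|\lambda_l'\|_1\le2\sum_{k<l}\pi_0\cdots\pi_{k-1}\pi_k'\le2\sum_{k<l}\gamma^{-k}V_0'\le4D\,\phi'/\phi.$$
Thus $\|(\phi\lambda_l)'\|_1\le(4D+1)\phi'$. Integrating and summing over depths gives
$$\sum_{l=0}^D\|\phi(\rho)\lambda_l(\rho)-\phi(\tilde\rho)\lambda_l(\tilde\rho)\|_2^2\le B_D|\phi(\rho)-\phi(\tilde\rho)|^2.\tag{9}$$

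**Step 3: The rewards.** Until Step 7, assume $\kappa\le\alpha/8$. Let $d$ be the largest even integer at most $\alpha/(4\kappa)$, so that $d\ge\max\{2,\alpha/(8\kappa)\}$. Put $m=24\epsilon/\sqrt d$.

The bound on $\epsilon$ gives $m\le1/(16\ell b)$. We can therefore choose $\theta\in(0,1/2]$ with $\theta\bar\mu=2(1-\kappa)\alpha m$, and then $\bar w\ge2m$.

Let $\Pi$ be the Euclidean projection onto $\{y\in[0,m]^b\times\{0\}^b:\sum_iy_i\le dm\}$. Define, entrywise,
$$y(M)=\big(\Pi x(M)-\kappa m\big)_+,\qquad\mathcal I(M)=\{i:y_i(M)>0\}.$$
Then $|\mathcal I(M)|\le d/\kappa$.

Draw distinct $v_1,\dots,v_d$ uniformly from $\{1,\dots,b\}$, and draw $v_{d+1}$ uniformly from $\{b+1,\dots,2b\}$. Let $z^j$ be a uniform leaf-action pair in tree $v_j$. We call $(v_j,z^j)$ the $j$th *secret*. Given $y=y(M)$, put
$$c_0=m,\qquad c_j=\min\{c_{j-1},y_{v_j}\},\qquad g_{v_j}=c_{j-1}-c_j\qquad(1\le j\le d+1),$$
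and put $g_i=0$ for all other $i$. Since $y_{v_{d+1}}=0$, we have $g\ge0$ and $\sum_ig_i=m$.

Give $z^j$ the reward $\phi^{-1}(1+2bg_{v_j}/m)$. Give the move from $p_i$ to $u_i^\pm$ the reward $\log(2\pm2(1-\kappa)y_i/\bar w)$. After the conversion from moves to actions, all rewards lie in $[0,3\log(SA)]$.

The weights at the gate sum to $4b$. So the root of tree $i$ has mass
$$f_i=f_0(1+2bg_i/m)=f_0+(1-\kappa)\alpha g_i$$
under $\Gamma M$, and
$$x(\Gamma M)=(1-\kappa)(y+\alpha g),\qquad\Gamma M(u_i^+)+\Gamma M(u_i^-)=\bar w+f_i.\tag{10}$$

**Step 4: Contraction.** Sorting two coordinates is nonexpansive in $\ell_2$. Sorting $(c_{j-1},y_{v_j})$ produces $(c_j,\,y_{v_j}+g_{v_j})$. Doing this for $j=1,\dots,d+1$ shows that $y\mapsto y+g$ is nonexpansive.

Write $\Delta$ for the difference between quantities at two populations. The identity for the squared norm of a convex combination gives
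$$\|\Delta y+\alpha\Delta g\|_2^2\le\|\Delta y\|_2^2-\alpha(1-\alpha)\|\Delta g\|_2^2.$$
The population at depth $l$ of a tree is $f_0\phi\lambda_l$. Hence (9) and (10) give
$$\begin{aligned}
\|\Gamma M-\Gamma M'\|_2^2&\le\frac{(1-\kappa)^2}2\Big(\|\Delta y+\alpha\Delta g\|_2^2+(1+2B_D)\alpha^2\|\Delta g\|_2^2\Big)\\
&\le\frac{(1-\kappa)^2}2\|\Delta y\|_2^2\le(1-\kappa)^2\|M-M'\|_2^2.
\end{aligned}$$
The second inequality uses $(1+2B_D)\alpha=1-\alpha$. So Assumption 1 holds for every choice of secrets.

**Step 5: The equilibrium.** Define $c_0^*=m$ and, for $1\le j\le d$,
$$c_j^*=c_{j-1}^*-\frac{\kappa(c_{j-1}^*+m)}{(1-\kappa)\alpha+\kappa}.$$
Inductively, each decrement lies in $[0,2\kappa m/\alpha]$, so $c_j^*\in[m/2,m]$.

Take $y_{v_j}=c_j^*$ for $j\le d$, and $y_i=0$ otherwise. Then coordinate $v_j$ of $(1-\kappa)(y+\alpha g)$ equals $c_j^*+\kappa m$ and is at most $m$. Its other coordinates $i\le b$ vanish. Projecting and thresholding this vector returns $y$. By (10), the population induced by this $y$ is therefore $\mu^*$. Hence
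$$x_{v_j}(\mu^*)\ge m/2\quad(j\le d),\qquad x_i(\mu^*)=0\quad\text{for all other }i\le b.\tag{11}$$

**Step 6: The cost of finding the secrets.** Say that the agent *hits* $j$ if it plays $z^j$ with a population $M$ such that $v_1,\dots,v_{j-1}\in\mathcal I(M)$. The reward at $z^j$ depends only on $M$ and the first $j$ secrets, and it is zero unless the play is a hit.

Condition on the algorithm's random seed and the randomness at the hub. Let $\mathcal G_i$ be the environment in which the rewards at $z^j$, $j>i$, are set to zero. We stop all runs after $N$ steps. The run in $\mathcal G_i$ depends only on the first $i$ secrets. It agrees with the true run up to and including the choice that first hits an index above $i$.

Put
$$q=\frac1{64},\qquad p=\frac1{(b-d)2^DA},\qquad T=\frac{qd}{2p}.$$
Since $\alpha\le1/4$, the choice of $b$ gives $(d/\kappa)/(b-d)\le q$.

Suppose an index above $d/2$ is hit within the first $T$ leaf visits. List the successive record indices $0=j_0<j_1<\dots<j_r$, with $j_r>d/2$, and their visit numbers $t_1<\dots<t_r\le T$. For each $l$, leaf visit $t_l$ of the run in $\mathcal G_{j_{l-1}}$ must hit $j_l$.

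For a fixed list, this last event depends only on the first $j_l$ secrets. Given the first $j_{l-1}$ secrets, the population and the pair used at that visit are fixed, so the event has conditional probability at most $pq^{j_l-j_{l-1}-1}$. A union bound over lists gives probability at most
$$\sum_{j>d/2}\sum_{r=1}^j\binom{j-1}{r-1}\frac{(Tp)^r}{r!}q^{j-r}\le e^{Tp/q}\sum_{j>d/2}2^{j-1}q^j\le(e/32)^{d/2}<0.1.$$

Now average over the conditioned randomness. The expected number of leaf visits is at most $N\theta/\ell\le2N\theta\bar\mu\le Nm$. Suppose $N\le T/(10m)$. Then more than $T$ leaf visits occur with probability at most $0.1$. With probability at least $0.8$, the true output therefore equals the output in $\mathcal G_{d/2}$.

By Markov's inequality, $\|\hat M-\mu^*\|_2\le2\epsilon$ with probability at least $3/4$. On that event, at most $128\epsilon^2/m^2<d/4$ coordinates of $x(\hat M)$ have error $m/4$ or more. By (11), the set
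$$\{i\le b:x_i(\hat M)>m/4\}$$
then has size at most $2d\le d/\kappa$ and contains at least $d/4$ of $v_{d/2+1},\dots,v_d$.

The output in $\mathcal G_{d/2}$ does not use these later secrets. A set of size at most $d/\kappa$ chosen from that output contains at most $qd/2$ of them in expectation. So that output has the stated property with probability at most $2q$. This gives $3/4\le0.2+2q$, which is false. Therefore
$$N>\frac T{10m}\ge c'\,\frac{SA\,d^{3/2}}\epsilon\ge c''\,\frac{SA\,\alpha^{3/2}}{\kappa^{3/2}\epsilon}$$
for absolute constants $c',c''>0$. Since $1/\alpha=O(\log^3S)$, this proves the claim when $\kappa\le\alpha/8$.

**Step 7: The remaining case.** Suppose $\kappa>\alpha/8$. Use the kernel of Step 1 with $\theta\bar\mu=16\epsilon$. Give one uniformly random leaf-action pair the reward $\phi^{-1}(1+2b)$ at every population, and set all other move rewards to zero.

Then $\Gamma$ is constant, so Assumption 1 holds. The vector $x(\mu^*)$ equals $8\epsilon$ at the index of the rewarded tree and is zero elsewhere. An output within $2\epsilon$ of $\mu^*$ identifies that tree.

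Couple the run with the run in the zero-reward environment. The latter makes at most $32N\epsilon$ leaf visits in expectation, and it guesses the tree with probability at most $1/(2b)$. The two runs agree until the rewarded pair is played. Thus
$$\frac34\le\frac1{2b}+\frac{32N\epsilon}{2b\,2^DA},$$
which gives $N\ge c'SA/\epsilon$. In this case $\kappa^{-3/2}=O(\log^{9/2}S)$, so the claim follows. ∎
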